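# Safe Remote Monitoring with On-Device Cost Independent of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Soh, Feng, Zhou and Li proposed to split a large predictor into an on-device monitor, which lies above the target, and a server-side corrector of fixed sign. They proved that the split loses no accuracy, but their monitors either call the server on every input or keep all but the last hidden layer of the original network. We show that accuracy, safety and the absence of false alarms can be obtained together by a monitor whose total number of units does not depend on the depth, the widths or the input dimension. The result covers arbitrary biases and arbitrary 1-Lipschitz activations. If the inputs lie in the unit ball and the Frobenius norms of the layers have product $B$, then $O(B^2/\epsilon^2)$ units suffice to monitor the network at margin $\epsilon$. This order is optimal: with a constant factor fewer units, every safe monitor may raise a false alarm on almost every state. If instead $B$ is the product of the operator norms and the layers have stable rank at most $r$, the worst-case size is still of order $(B/\epsilon)^2$ for $r<2$, and is $(B/\epsilon)^{\Theta(r)}$ in general. The monitor is computed from the weights in randomized polynomial time.

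## 1 Introduction

Wearable sensors and other edge devices are expected to detect adverse events as they occur. The most accurate detectors are deep networks, which such devices often cannot store or evaluate. Sending every observation to a server costs bandwidth and privacy, while an ordinary compressed model may miss the events it was deployed to find.

Zhang et al. [1] address this by approximating the target $f$ by $\hat f=u-s\sigma(v)$, where $\sigma$ takes values in $(0,1)$. The device evaluates the *monitor* $u$, and the server evaluates the *corrector* $v$ when $u$ raises an alarm. The monitor is *safe* if $u\ge f$ everywhere.

Their main result [1, Prop. 1] says that $\hat f$ can be as accurate as the original model $v^*$. Its proof takes $u$ to be a constant tending to infinity with $s$, so every input goes to the server. Their second result [1, Prop. 2] truncates an expansion $f=\sum_i a_i\phi_i$ and adds the offset $t(n)=\|\sum_{i>n}a_i\phi_i\|_\infty$. This monitor is safe, but $t(n)$ has no a priori rate of decay and the corrector is taken from a universal class. Moreover, when the $\phi_i$ are the last hidden units of a deep network, the device must still evaluate every earlier layer.

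This leaves the following question: *how large must the whole on-device network be if it is to be safe, avoid false alarms, and let the server recover the original accuracy?*

Let $v^*$ be a feedforward network on the unit ball with $\|f-v^*\|_\infty\le\delta$, and let $B$ be the product of the Frobenius norms of its layers. For every budget $n$, Theorem 1 gives a single decomposition with the following properties, where $t=O(B/\sqrt n)$ with a universal constant.

1. **Approximation accuracy.** At the scale $s=2(t+\delta)$, adding $n+q$ units to $v^*$ on the server gives error at most $\delta+s/q$, for any $q\geq 1$.
2. **Safety and communication.** We have $f\le u\le f+2(t+\delta)$. There are no false negatives, and no false positives at margin $t+\delta$.
3. **Optimal size.** The monitor has at most $n$ units in all its layers together. The order of $t$ cannot be improved (Proposition 5).

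Theorem 1 also applies when $B$ is the smaller product of operator norms. The size is again independent of depth, but its exponent then grows linearly with the stable rank, and Proposition 6 shows that it must.

The main step is Proposition 2. After $\ell$ layers of operator norm at most one and stable rank at most $r$, a network distinguishes only about $e^{r\ell/2}$ states at resolution about $e^{-\ell/2}$. Representatives of these states can be found by running the network with injected noise. They let us shrink the early layers at a geometric rate and replace all the later layers by a table.

**Related Work.** For one hidden layer, the rate $n^{-1/2}$ goes back to the sampling argument of Maurey and Barron [2, 3]. The multilayer rate of E and Wojtowytsch [4] deteriorates with depth, and the compression of Arora et al. [5] is guaranteed on the training data. Guarantees for all inputs are given by Mussay et al. [6], by Rauchwerger, Jegelka and Levie [7], and, for analytic activations, by Wang, Wang and Ziyin [8]. These three works reduce widths and keep the depth. Gauffriau, Malgouyres and Ducoffe [9] construct guaranteed overestimators of monotone targets.

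The closest result on removing depth is due to Golowich, Rakhlin and Shamir [10]. They make one of the first $k$ weight matrices rank one, so that the remaining layers compute a univariate function. Under Frobenius constraints their error bound decays like $k^{-1/2}$, and the retained layers keep their widths. Here the error decays exponentially in $k$, and the retained layers have optimal total size. Nakhleh and Nowak [11] prove that depth saturates for univariate norm-bounded ReLU networks.

Several ingredients are borrowed. Bounding the dimension of an iterated image through singular values is classical for attractors [12]. Sampling rows by squared length comes from [13], and peeling layers with the contraction inequality is standard in generalization theory [10]. The lower bounds adapt the extreme-point argument for widths [14] and the spherical-cap construction for convex sets [15].

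## 2 Depth-Free Monitoring by Model Decomposition

This section fixes the class of models, the measure of size and the evaluation criteria.

### 2.1 Problem Formulation

The state space $\Omega\subset\mathbb R^d$ lies in a Euclidean ball of radius $R$, and a state is adverse when $f(x)>0$. We write $|\cdot|$ for the Euclidean norm, $\|W\|$ and $\|W\|_F$ for the operator and Frobenius norms, and $\rho(y)=\max(y,0)$ for the ReLU.

We are given a model $v^*$ with $\|f-v^*\|_\infty\le\delta$ on $\Omega$, of the form
$$
z_0=x,\qquad z_\ell=T_\ell(z_{\ell-1}):=W_\ell\,\psi_{\ell-1}(z_{\ell-1})+b_\ell,\qquad v^*=z_L\in\mathbb R. \tag{1}
$$
Here $\psi_0$ is the identity, and each $\psi_\ell$ applies a 1-Lipschitz function $\psi_{\ell,j}$ to coordinate $j$. The depth, widths and biases are unrestricted. For a real parameter $r\ge1$, put
$$
\beta_\ell=\max\big\{\|W_\ell\|,\ \|W_\ell\|_F/\sqrt r\big\},\qquad B_r=R\prod_{\ell=1}^L\beta_\ell. \tag{2}
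$$
Thus $B_1/R$ is the product of the Frobenius norms, and $B_r$ is nonincreasing in $r$. If every stable rank $\|W_\ell\|_F^2/\|W_\ell\|^2$ is at most $r$, then $B_r/R$ is the product of the operator norms.

### 2.2 Model Decomposition

As in [1], we consider
$$
\hat f=u-s\sigma(v),\qquad s>0,
$$
where $\sigma:\mathbb R\to(0,1)$ is a continuous bijection. We need no differentiability of $\sigma$.

Both $u$ and $v$ are feedforward networks in which skip connections are allowed. A *unit* applies either $\rho$ or an activation of $v^*$ to an affine function of the input and of earlier units. The output is an affine function of the input and the units. A network with $n$ units therefore has at most $(n+1)(n+d+1)$ parameters.

### 2.3 Performance Metrics

We use the three metrics of [1].

1. **Approximation error:** $\|f-\hat f\|_\infty$.
2. **False positive rate:** $\mu_{\mathrm{FP},\epsilon}=\operatorname{vol}\{x\in\Omega: f(x)<-\epsilon,\ u(x)>\epsilon\}$.
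3. **False negative rate:** $\mu_{\mathrm{FN},\epsilon}=\operatorname{vol}\{x\in\Omega: f(x)>\epsilon,\ u(x)<-\epsilon\}$.

## 3 Theoretical Analysis

We first build the corrector for a given monitor. We then construct a small monitor, and finally examine how far its size could be reduced.

### 3.1 Approximation Error

**Proposition 1.** *Let $f,v^*,g$ be functions on $\Omega$ with $\|f-v^*\|_\infty\le\delta$ and $\|g-v^*\|_\infty\le t$, where $t>0$. Then $u=g+t+\delta$ satisfies $f\le u\le f+2(t+\delta)$. Moreover, for every integer $q\ge1$ there is a univariate ReLU network $\pi$ with $q$ units such that, for all $s\ge2(t+\delta)$, the corrector $v=\pi((u-v^*)/s)$ gives*
$$
\|f-(u-s\sigma(v))\|_\infty\le\delta+s/q.
$$

*Proof.* The first claim follows from $|g-f|\le t+\delta$.

Let $y_j=(j-\frac12)/q$ for $1\le j\le q$. Let $\pi$ agree with $\sigma^{-1}$ at these points, be affine between them, and be constant on each side of $[y_1,y_q]$. It is a constant plus a linear combination of the units $\rho(y-y_j)$. Since $\sigma$ is monotone, $\sigma\circ\pi$ maps each $[y_j,y_{j+1}]$ into itself. Hence $|\sigma(\pi(y))-y|\le1/q$ on $[0,1]$.

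The function $y=(u-v^*)/s$ takes values in $[0,1]$, and $\hat f-v^*=s\,(y-\sigma(\pi(y)))$. The second claim follows. ∎

**Remark.** This is the inversion argument of [1, Prop. 2] made quantitative. That result is recovered by taking $v^*=f$, letting $g$ be the truncated series, and approximating $v$ from a universal class. Conversely, every safe decomposition satisfies
$$
0\le u-f\le s+\|f-\hat f\|_\infty. \tag{3}
$$
So an accurate safe decomposition at a small scale requires a small network that is uniformly close to $f$.

### 3.2 Size of the Monitor

Assume $B_r>0$, since otherwise $v^*$ is constant. Centre the ball at the origin and put $\Pi_\ell=R\beta_1\cdots\beta_\ell$. Replace $z_\ell$, $b_\ell$, $W_\ell$ and $\psi_\ell(\cdot)$ by $z_\ell/\Pi_\ell$, $b_\ell/\Pi_\ell$, $W_\ell/\beta_\ell$ and $\psi_\ell(\Pi_\ell\,\cdot)/\Pi_\ell$. This preserves the form (1) and divides $v^*$ by $B_r$. A unit with a rescaled activation is an original unit with rescaled weights. After enlarging $\Omega$, we may thus assume in the proofs of this subsection that
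$$
\Omega=\{x:|x|\le1\},\qquad \|W_\ell\|\le1,\qquad 0<\|W_\ell\|_F^2\le r. \tag{4}
$$
In particular each $T_\ell$ is 1-Lipschitz. By appending $1\times1$ identity layers, we may also take $L$ as large as we wish.

We define a *noisy run* of the network, which uses no input. Let $\kappa_i$ be the eigenvalues of $W_\ell^\top W_\ell$, and let $a_i=\max(1,e\kappa_i)$. Let $\Gamma_\ell$ be a centred Gaussian vector whose coordinates in a corresponding orthonormal eigenbasis are independent, with variances $\frac12e^{1-\ell}(1-1/a_i)$. With the $\Gamma_\ell$ independent, set
$$
X_0=0,\qquad X_\ell=T_\ell(X_{\ell-1})+W_\ell\Gamma_\ell.
$$
For $\ell\ge1$ put
$$
\theta_\ell=5\sqrt{r\ell}\;e^{-\ell/2},\qquad M_\ell=\lceil30\,r\ell\,e^{r\ell/2}\rceil,
$$
and let $A_\ell$ be a list of $M_\ell$ independent copies of $X_\ell$. We call its members *anchors*. Also set $\theta_0=1$, $M_0=1$ and $A_0=\{0\}$.

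**Proposition 2.** *Under (4), with probability at least $39/40$,*
$$
\min_{c\in A_\ell}|z_\ell(x)-c|\le\theta_\ell\qquad\text{for all }x\in\Omega\text{ and all }0\le \ell\le L. \tag{5}
$$

*Proof.* Fix $x$ and $\ell\ge1$, and condition on $X_{\ell-1}$. Put $y=\psi_{\ell-1}(z_{\ell-1}(x))-\psi_{\ell-1}(X_{\ell-1})$. Then $z_\ell(x)-X_\ell=W_\ell(y-\Gamma_\ell)$, so in the eigenbasis
$$
e^\ell|z_\ell(x)-X_\ell|^2\le e^{\ell-1}\sum_i a_i(y_i-\Gamma_{\ell,i})^2.
$$
For a centred Gaussian $\gamma$ of variance $w\geq0$ and for $b>0$,
$$
\mathbb E\,e^{-b(y_i-\gamma)^2}=(1+2bw)^{-1/2}\exp\Big(-\frac{b\,y_i^2}{1+2bw}\Big).
$$
In coordinate $i$ we have $b=e^{\ell-1}a_i$, and the variance was chosen so that $1+2bw=a_i$. Also $a_i\le e^{\kappa_i}$, so $\prod_i a_i\le e^r$. Therefore
$$
\mathbb E\big[e^{-e^\ell|z_\ell(x)-X_\ell|^2}\,\big|\,X_{\ell-1}\big]\ge e^{-r/2}e^{-e^{\ell-1}|y|^2}\ge e^{-r/2}e^{-e^{\ell-1}|z_{\ell-1}(x)-X_{\ell-1}|^2}.
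$$
Iterating down to $|z_0(x)-X_0|\le1$ gives
$$
\mathbb E\,e^{-e^\ell|z_\ell(x)-X_\ell|^2}\ge e^{-r\ell/2-1}.
$$
Since $e^\ell(\theta_\ell/3)^2=25r\ell/9\ge r\ell/2+2$, it follows that
$$
\mathbb P\big(|z_\ell(x)-X_\ell|\le\theta_\ell/3\big)\ge e^{-r\ell/2}(e^{-1}-e^{-2})\ge\tfrac15e^{-r\ell/2}. \tag{6}
$$

Consider points of $z_\ell(\Omega)$ at mutual distances greater than $2\theta_\ell/3$. Their closed balls of radius $\theta_\ell/3$ are disjoint, so by (6) there are at most $5e^{r\ell/2}$ of them. Fix a maximal such set. If each of its balls contains an anchor, then (5) holds at level $\ell$. By (6), the probability that some ball contains none is at most
$$
5e^{r\ell/2}\exp\big(-\tfrac15M_\ell e^{-r\ell/2}\big)\le5e^{-11\ell/2}.
$$
The sum over $\ell\ge1$ is less than $1/40$, and the case $\ell=0$ is immediate. ∎

**Remark.** Up to logarithmic factors, $M_\ell$ is $\theta_\ell^{-r}$. For integer $r$, the identity network on $\mathbb R^r$ shows that this exponent is exact.

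The device has to locate nearby anchors using continuous operations. The next statement provides a *selector* for this purpose.

**Proposition 3.** *Given vectors $c_1,\dots,c_M$ and $\theta>0$, there is a ReLU network with at most $3M$ units and depth $O(\log 2M)$ whose outputs $\alpha_1(z),\dots,\alpha_M(z)$ are nonnegative, sum to one, and satisfy*
$$
\alpha_i(z)>0\ \Longrightarrow\ |z-c_i|\le\min_j|z-c_j|+\theta.
$$

*Proof.* The functions $l_i(z)=|z|^2-|z-c_i|^2$ are affine. Put $P_i=\max_{j\le i}l_j$. A maximum of two numbers costs one unit, since $\max(a,b)=a+\rho(b-a)$. All the $P_i$ can be computed with at most $2M$ such maxima in depth at most $2\log_2M$: combine adjacent pairs, recurse, and fill in the odd positions [16].

Let $H_0=0$, $H_i=\rho(1-(P_M-P_i)/\theta^2)$ and $\alpha_i=H_i-H_{i-1}$. The $H_i$ are nondecreasing and $H_M=1$, so the $\alpha_i$ are nonnegative and sum to one. If $\alpha_i>0$, then $P_i=l_i$ and $P_M-l_i<\theta^2$. This means that $|z-c_i|^2<\min_j|z-c_j|^2+\theta^2$. ∎

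In each early layer, the monitor will use the anchors to guess the whole vector of activations. It will evaluate a random sample of the true units only to correct this guess. The guesses improve geometrically, so the samples can shrink geometrically.

**Proposition 4.** *Let $v^*$ have the form (1), let $r\ge1$ and $0<t\le B_r$, and put $\Lambda=B_r/t$. There is a random network $g$ with at most*
$$
n_r(\Lambda):=C_r\big(\Lambda^2+\Lambda^r\log^{1+r/2}(2\Lambda)\big) \tag{7}
$$
*units and depth at most $C_r\log^2(2\Lambda)$, such that $\|g-v^*\|_\infty\le t$ with probability at least $3/4$. The constant $C_r$ depends only on $r$.*

The proof uses three standard inequalities, in which $\omega_1,\dots,\omega_m$ are independent uniform signs.

- *Symmetrization* [17, Lemma 2.3.1]. For i.i.d. bounded processes $U_i(\cdot)$ independent of the signs, $\big\|\sup|\sum_i(U_i-\mathbb EU_i)|\big\|_{L^2}\le2\big\|\sup|\sum_i\omega_iU_i|\big\|_{L^2}$.
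- *Contraction* [18, Theorem 4.12]. If $K\subset\mathbb R^m$ is bounded and the $\chi_i$ are 1-Lipschitz with $\chi_i(0)=0$, then $\mathbb E\sup_{y\in K}|\sum_i\omega_i\chi_i(y_i)|\le2\,\mathbb E\sup_{y\in K}|\sum_i\omega_iy_i|$.
- *Bounded differences* [19]. If flipping $\omega_i$ changes $S(\omega)$ by at most $2d_i$, then $\mathbb P(S-\mathbb ES\ge a)\le\exp(-a^2/(2\sum_id_i^2))$ for $a>0$.

*Proof.* Normalize as in (4), so that the required accuracy is $1/\Lambda$. Put $\eta=1/(8\Lambda)$, and let $k\ge1$ be the first index with $\theta_k\le\eta$. Then
$$
\eta<\theta_{\ell-1}\le9\sqrt{r\ell}\;e^{-\ell/2}\qquad(1\le\ell\le k). \tag{8}
$$
Assume $L>k$. Draw $A_1,\dots,A_k$, and fix an outcome for which (5) holds up to level $k$. Let $(\alpha_{\ell,c})_{c\in A_\ell}$ be the selector for $A_\ell$ with parameter $\theta_\ell$.

*Step 1: construction.* For $1\le\ell<k$ put
$$
m_\ell=\big\lceil4320^2\,r^4\eta^{-2}e^{-\ell/2}\big\rceil.
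$$
Let $w_j$ be the rows of $W_\ell$, and let $p_j=|w_j|^2/\|W_\ell\|_F^2$. Draw indices $J_1,\dots,J_{m_\ell}$ independently with law $p$, and independently for different layers. Let $D_\ell$ be the diagonal matrix with entries $\#\{i:J_i=j\}/(m_\ell p_j)$, taken to be zero when $p_j=0$.

Set $Z_0=x$ and $Z_1=z_1(x)$. For $1\le\ell<k$ define
$$
G_\ell=\sum_{c\in A_{\ell-1}}\alpha_{\ell-1,c}(Z_{\ell-1})\,\psi_\ell(T_\ell(c)),
$$
$$
Z_{\ell+1}=W_{\ell+1}\big[G_\ell+D_\ell(\psi_\ell(Z_\ell)-G_\ell)\big]+b_{\ell+1}.
$$
Finally, with $F=T_L\circ\dots\circ T_{k+1}$, let
$$
g=\sum_{c\in A_k}\alpha_{k,c}(Z_k)\,F(c).
$$

*Step 2: size.* The vectors $\psi_\ell(T_\ell(c))$ and the numbers $F(c)$ are constants. So $Z_{\ell+1}$ is an affine function of the selector outputs at level $\ell-1$ and of at most $m_\ell$ sampled units $\psi_{\ell,j}(Z_{\ell,j})$. The device never forms the long vectors $Z_\ell$, because these affine maps are absorbed into the incoming weights of later units. The number of units is therefore at most
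$$
\sum_{\ell=1}^{k-1}m_\ell+3\sum_{\ell=0}^kM_\ell=O\big(r^4\eta^{-2}+rk\,e^{rk/2}\big).
$$
By (8), $e^{k/2}\le9\sqrt{rk}/\eta$. Since $\sqrt k\le e^{k/4}$, this also gives $k\le4\log(9\sqrt r/\eta)$, and (7) follows. The depth is $O(\sum_{\ell\le k}\log 2M_\ell)=O(rk^2)$.

*Step 3: propagation of errors.* Put $Y_0=0$ and $Y_\ell=(D_\ell-I)(\psi_\ell(Z_\ell)-G_\ell)$. Then
$$
Z_{\ell+1}=T_{\ell+1}(Z_\ell)+W_{\ell+1}Y_\ell\qquad(0\le\ell<k). \tag{9}
$$
The noise $Y_\ell$ may have a large Euclidean norm, so we measure it one direction at a time. With $L^2$ norms taken over the sampling, define
$$
\Delta_\ell=\sup_{x\in\Omega}|Z_\ell(x)-z_\ell(x)|,\qquad E_\ell=\|\Delta_\ell\|_{L^2},\qquad \nu_\ell=\sup_{|\xi|\le1}\Big\|\sup_{x\in\Omega}|\langle\xi,Y_\ell(x)\rangle|\Big\|_{L^2}.
$$
Summing over the rows of $W_{\ell+1}$ gives $\mathbb E\sup_x|W_{\ell+1}Y_\ell(x)|^2\le r\nu_\ell^2$. Hence (9) yields
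$$
E_{\ell+1}\le E_\ell+\sqrt r\,\nu_\ell,\qquad E_0=\nu_0=0. \tag{10}
$$
Call $c\in A_\ell$ *active at $x$* if $\alpha_{\ell,c}(Z_\ell(x))>0$. By (5) and Proposition 3,
$$
|Z_\ell(x)-c|\le2\theta_\ell+\Delta_\ell\qquad\text{whenever $c$ is active at $x$.} \tag{11}
$$

*Step 4: the noise in one layer.* We claim that for $1\le\ell<k$,
$$
\nu_\ell\le10\,r\sqrt{\ell/m_\ell}\;\tau,\qquad\text{where }\tau=2\theta_{\ell-1}+E_{\ell-1}+\nu_{\ell-1}. \tag{12}
$$
For $c\in A_{\ell-1}$, let $K_c$ consist of $0$ and of the vectors
$$
y=\psi_{\ell-1}(Z_{\ell-1}(x))-\psi_{\ell-1}(c)+Y_{\ell-1}(x),
$$
where $x$ ranges over the states at which $c$ is active. By (9), such a vector satisfies $Z_\ell(x)=T_\ell(c)+W_\ell y$. Put $Q(\zeta)=\max_c\sup_{y\in K_c}|\langle\zeta,y\rangle|$. This random seminorm depends only on the samples from earlier layers. By (11),
$$
\|Q(\zeta)\|_{L^2}\le\tau|\zeta|\qquad\text{for each fixed vector }\zeta. \tag{13}
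$$

Define
$$
\chi_{c,j}(a)=\psi_{\ell,j}(T_\ell(c)_j+a)-\psi_{\ell,j}(T_\ell(c)_j).
$$
These functions are 1-Lipschitz and vanish at zero. The vector $Y_\ell(x)$ is a convex combination, over active $c$, of vectors $(D_\ell-I)\big(\chi_{c,j}(\langle w_j,y\rangle)\big)_j$ with $y\in K_c$.

Fix $|\xi|\le1$ and put $\lambda_i=\xi_{J_i}/(m_\ell p_{J_i})$. For fixed $c$ and $y$, the sum $\sum_i\lambda_i\chi_{c,J_i}(\langle w_{J_i},y\rangle)$ has mean $\sum_j\xi_j\chi_{c,j}(\langle w_j,y\rangle)$, because rows with $p_j=0$ contribute zero. Symmetrization, conditional on the earlier layers, gives
$$
\Big\|\sup_x|\langle\xi,Y_\ell(x)\rangle|\Big\|_{L^2}\le2\Big\|\max_cS_c\Big\|_{L^2},\qquad S_c=\sup_{y\in K_c}\Big|\sum_i\omega_i\lambda_i\chi_{c,J_i}(\langle w_{J_i},y\rangle)\Big|.
$$

Now condition on everything except the signs. Contraction, applied to the maps $a\mapsto\lambda_i\chi_{c,J_i}(a/\lambda_i)$ with $\lambda_i\ne0$, gives
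$$
\mathbb E_\omega S_c\le2\,\mathbb E_\omega Q(\zeta),\qquad\zeta=\sum_i\omega_i\lambda_iw_{J_i}.
$$
Flipping $\omega_i$ changes $S_c$ by at most $2|\lambda_i|Q(w_{J_i})$. With $V=\sum_i\lambda_i^2Q(w_{J_i})^2$, bounded differences and a union bound give
$$
\mathbb E_\omega\max_c(S_c-\mathbb E_\omega S_c)_+^2\le\int_0^\infty\min\{1,M_{\ell-1}e^{-a/(2V)}\}\,da=2V(1+\log M_{\ell-1})\le9r\ell\,V.
$$
The last step uses $M_{\ell-1}\le31e^{r(\ell-1)}$. If $V=0$ the resulting bound is trivial.

The indices $J_i$ and the signs are independent of $Q$. So by (13), both $\mathbb E\,Q(\zeta)^2$ and $\mathbb EV$ are at most
$$
\tau^2\sum_i\mathbb E\big[\lambda_i^2|w_{J_i}|^2\big]=\frac{\tau^2}{m_\ell}\sum_{j:\,p_j>0}\frac{\xi_j^2|w_j|^2}{p_j}\le\frac{\tau^2r}{m_\ell}.
$$
Altogether $\nu_\ell\le2(2+3\sqrt{r\ell})\,\tau\sqrt{r/m_\ell}$, which implies (12).

*Step 5: conclusion.* We show by induction that
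$$
\sqrt r\,\nu_\ell\le\frac{\eta}{16}\,\ell e^{-\ell/4}\qquad(0\le\ell<k). \tag{14}
$$
This holds for $\ell=0$. Note that $\sum_{\ell\ge1}\ell e^{-\ell/4}=(2\sinh\frac18)^{-2}\le16$. If (14) holds below $\ell$, then (10) gives $E_{\ell-1}+\nu_{\ell-1}\le\eta$. By (8), $\tau\le3\theta_{\ell-1}\le27\sqrt{r\ell}\,e^{-\ell/2}$. Then (12) gives
$$
\sqrt r\,\nu_\ell\le270\,r^2\ell e^{-\ell/2}/\sqrt{m_\ell},
$$
and (14) follows from the choice of $m_\ell$.

By (10) and (14), $E_k\le\eta$. Thus $\Delta_k\le3\eta$ with probability at least $8/9$. The map $F$ is 1-Lipschitz and $v^*=F(z_k)$. On this event, (11) gives for every $x$
$$
|g(x)-v^*(x)|\le\max_{c\in A_k\text{ active at }x}|c-z_k(x)|\le2\theta_k+2\Delta_k\le8\eta=1/\Lambda.
$$
The overall probability of success is at least $\frac{39}{40}\cdot\frac89>\frac34$. ∎

**Remark.** (1) The construction uses no data. It needs the spectral decompositions of $k=O_r(\log2\Lambda)$ matrices, one noisy run and one forward pass per anchor, and matrix products. In real arithmetic, its cost is polynomial in $n_r(\Lambda)$ and the size of $v^*$.

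(2) The pointwise median of $O(\log(1/p))$ independent copies of $g$ fails with probability at most $p$, since it succeeds whenever a majority of the copies do.

(3) The layers after the $k$-th enter only through the Lipschitz constant of $F$ and its values at the anchors.

### 3.3 False Negative and False Positive Rates

We can now state the main result.

**Theorem 1.** *Let $v^*$ be a network of the form (1) with $N$ hidden units and $\|f-v^*\|_\infty\le\delta$. Let $r\ge1$, $0<t\le B_r$ and $\Lambda=B_r/t$. There is a monitor $u$ with*
$$
n\le C_r\big(\Lambda^2+\Lambda^r\log^{1+r/2}(2\Lambda)\big)
$$
*units in total, and depth at most $C_r\log^2(2\Lambda)$, with the following properties.*

1. *On all of $\Omega$, $f\le u\le f+2(t+\delta)$.*
2. *$\mu_{\mathrm{FN},\epsilon}=0$ for every $\epsilon\ge0$, and $\mu_{\mathrm{FP},\epsilon}=0$ for every $\epsilon\ge t+\delta$.*
3. *For every $s\ge2(t+\delta)$ and every integer $q\ge1$, some corrector $v$ with at most $N+n+q$ units satisfies $\|f-(u-s\sigma(v))\|_\infty\le\delta+s/q$.*

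*In particular $n=O_r(B_r^2/t^2)$ for each $1\le r<2$.*

*Proof.* Take a successful outcome $g$ in Proposition 4 and apply Proposition 1. This gives properties 1 and 3. Since $u\ge f$, there are no false negatives. If $\epsilon\ge t+\delta$ and $f(x)<-\epsilon$, then $u(x)\le f(x)+2\epsilon<\epsilon$, so there are no false positives. ∎

**Remark.** Letting $q\to\infty$ recovers the accuracy $\delta$ of [1, Prop. 1], while the monitor and the scale stay fixed. The price is that the server runs $n+q$ units in addition to $v^*$.

The next result shows that the term $\Lambda^2$ is necessary, even if a large fraction of false alarms is tolerated.

**Proposition 5.** *Let $n\ge1$, let $\Omega$ be the unit ball in dimension $d=100(n+1)$, and let $\epsilon=1/(200\sqrt{n+1})$. There is a ReLU network $f$ with one hidden layer and $B_1=1$ such that every network $u\ge f$ with at most $n$ units, whatever its measurable activations, has*
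$$
\mu_{\mathrm{FP},\epsilon}\ge\big(1-2e^{-(n+1)/2}\big)\operatorname{vol}(\Omega).
$$

*Proof.* Put
$$
h(x)=\frac1{\sqrt d}\Big(\sum_{i\le d/2}|x_i|-\sum_{i>d/2}|x_i|\Big),\qquad f=\frac{h-0.3}{2\sqrt d}.
$$
The function $h$ is 1-Lipschitz, and $\epsilon=0.1/(2\sqrt d)$. Writing $|x_i|=\rho(x_i)+\rho(-x_i)$ represents $f$ with $\|W_1\|_F=\sqrt{2d}$ and $\|W_2\|_F=1/\sqrt{2d}$.

The monitor sees $x$ through at most $n+1$ linear forms. So $u(x)$ depends only on $Px$, for an orthogonal projection $P$ of rank at most $d/100$. The vectors of $\ker P$ supported on the first $d/2$ coordinates form a subspace $K$ of dimension at least $0.49d$.

An extreme point $y$ of $K\cap[-1,1]^d$ has at least $\dim K$ coordinates equal to $\pm1$. Otherwise a nonzero vector of $K$ would vanish on all those coordinates, and $y$ could be moved both ways along it. Thus $|y|\ge0.7\sqrt d$ and $\sum_i|y_i|\ge|y|^2$, so $h(y/|y|)\ge0.7$.

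Suppose $|Px|\le0.2$. The point $x'=Px+0.9\,y/|y|$ lies in $\Omega$, has $Px'=Px$, and satisfies $h(x')\ge0.63-0.2=0.43$. Safety gives $u(x)=u(x')\ge f(x')>\epsilon$. If also $h(x)<0.2$, then $f(x)<-\epsilon$, and $x$ is a false positive.

Let $X$ be uniform on $\Omega$. Every 1-Lipschitz function $\varphi$ satisfies $\mathbb P(\varphi(X)\ge\mathbb E\varphi(X)+a)\le e^{-da^2/2}$ for $a>0$. This is concentration on the sphere $S^{d+1}$ [20], whose projection to $\mathbb R^d$ is uniform on the ball. We have $\mathbb E|PX|\le(\operatorname{rank}P/d)^{1/2}\le0.1$ and $\mathbb Eh(X)=0$. Each of the two conditions on $x$ therefore fails with probability at most $e^{-d/200}=e^{-(n+1)/2}$. ∎

**Remark.** Since $B_r\le B_1$, the example applies for every $r$. At a false positive $u-f>2\epsilon$, so (3) forces $s+\|f-\hat f\|_\infty>2\epsilon$. Hence, for $r<2$, the scale in Theorem 1 also has optimal order.

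For large $r$, a term with exponent proportional to $r$ is necessary as well. The examples below already have width $r$, so their difficulty comes from depth.

**Proposition 6.** *Let $r\ge3$ be an integer, let $\Omega$ be the unit ball of $\mathbb R^{r-1}$, and let $0<\epsilon\le1/8$. There is a ReLU network $f$ of width $r$ with $B_r\le1$ such that every ReLU monitor $u\ge f$ with $n$ units and $\mu_{\mathrm{FP},\epsilon}=0$ satisfies*
$$
n+1\ge c_r\,\epsilon^{-(r-2)/6},
$$
*where $c_r>0$ depends only on $r$.*

*Proof.* A maximal $4\sqrt\epsilon$-separated subset of the unit sphere $S^{r-2}$ consists of points $x_1,\dots,x_M$ with $M\ge c_r'\epsilon^{-(r-2)/2}$, by comparison of surface areas. For $i\ne j$ they satisfy $\langle x_i,x_j\rangle\le1-8\epsilon$. Consider the half-spaces
$$
H_i=\{(x,y)\in\mathbb R^{r-1}\times\mathbb R:\ \langle x_i,x\rangle-y\le1-8\epsilon\}.
$$
For $S\subset\{1,\dots,M\}$, start from $(x,0)$ and project orthogonally onto each $H_i$ with $i\in S$ in turn. Let $f_S(x)$ be the last coordinate of the result, minus $2\epsilon$.

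Each $H_i$ contains the origin, so all iterates stay in the unit ball. On that ball, projection onto $H_i$ equals $z\mapsto O^\top(\rho(Oz+b)-b)$. Here $O$ is an orthogonal matrix whose first row is the inward unit normal, and $b=((1-8\epsilon)/\sqrt2,1,\dots,1)$. Merging consecutive affine maps represents $f_S$ as a network of width $r$ with all operator norms at most one. Thus $B_r\le1$.

The point $(x_j,0)$ lies in every $H_i$ with $i\ne j$. Its projection onto $H_j$ is $((1-4\epsilon)x_j,4\epsilon)$, which lies in all the $H_i$. Therefore $f_S(x_j)=2\epsilon$ for $j\in S$, and $f_S(x_j)=-2\epsilon$ otherwise.

A safe monitor for $f_S$ has $u(x_j)\ge2\epsilon$ for $j\in S$. If $\mu_{\mathrm{FP},\epsilon}=0$, continuity gives $u(x_j)\le\epsilon$ for $j\notin S$. So if $n$ units suffice for every $S$, then ReLU networks with $n$ units shatter $M$ points.

All these networks fit in one architecture with $n+1$ computation nodes and at most $(n+1)(n+r)$ parameters. The VC dimension of a feedforward ReLU architecture is at most a universal constant times the product of these two numbers [21]. Hence $M=O(r(n+1)^3)$, and the claim follows by taking the hardest $S$. ∎

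### 3.4 Summary and Practical Implications

Theorem 1 holds for every $r\ge1$, so $r$ may be chosen to suit the network. Three cases illustrate its use.

**General Case.** Take $r=1$. A device with $n$ units can use $t=O(B_1/\sqrt n)$ and $s=2(t+\delta)$. (When $t\ge B_1$, a constant $g$ suffices.) For $\delta=0$, Theorem 1 and Proposition 5 locate a threshold at $n\asymp B_1^2/\epsilon^2$. Across a constant factor in $n$, the best worst-case false positive rate of a safe monitor falls from nearly $\operatorname{vol}(\Omega)$ to zero.

**Bounded Stable Rank.** If all stable ranks are at most $r$, then $B_r$ involves only operator norms and may be exponentially smaller than $B_1$ as a function of the depth. The worst-case size is $\Theta_r(\Lambda^2)$ for $r<2$, and is $\Lambda^2$ up to logarithms for $r=2$. For ReLU networks and $r>2$, its exponent lies between $\max\{2,(\lfloor r\rfloor-2)/6\}$ and $r$.

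**Power-law Decay.** The construction can be combined with the truncation of [1]. Let $f=\sum_ia_i\phi_i$, where the $\phi_i$ form the last hidden layer, and put $B'=R\prod_{\ell<L}\|W_\ell\|_F$. Keep the first $n$ terms and apply Proposition 4 with $r=1$ to the tail. With $n$ further units, the offset $t(n)$ is replaced by
$$
\min\Big\{t(n),\ \frac{CB'}{\sqrt n}\Big(\sum_{i>n}a_i^2\Big)^{1/2}\Big\},
$$
where $C$ is universal. If $|a_i|\le i^{-\alpha}$ with $\alpha>1/2$, this is $O_\alpha(B'n^{-\alpha})$, and the monitor remains safe everywhere.

## 4 Conclusion

For feedforward networks, the decomposition of [1] can preserve accuracy with a safe monitor whose whole size is determined by the weight norms and the margin. We found the optimal order of this size under Frobenius constraints, and under operator-norm constraints with stable rank at most $r<2$. For larger stable rank the exponent grows linearly in $r$, and its exact value remains open. The constants have not been optimized, and the construction has not been tested experimentally.
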